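# Rates versus number of tests for vacuum-or-not receivers on bosonic multiple access channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wilde and Guha proposed decoding the pure-interference bosonic multiple access channel with one non-destructive "vacuum-or-not" test per codeword pair. They asked for a comparable receiver when thermal noise or squeezing makes the received states mixed. We construct one from the same ideal test and Gaussian unitaries. It simulates the channel, tests for the resulting pure state, and repeats until a test succeeds. In the limit of many tests, its error probability is at most four times the minimum.

Our main result is the exact trade-off between the two rates and the exponent of the number of tests, for coherent-state codes in thermal noise. It covers receivers that heterodyne part of the light through a fixed passive network and then make rank-one tests, each on all of the remaining modes. In this class, $2^{n[R_1+R_2+g(\nu)]+o(n)}$ tests are necessary and sufficient at every point of the Yen–Shapiro region that saturates one of its bounds. Here $n$ is the block length and $g(\nu)$ is the entropy of the noise. Without noise, $2^{n\tau}$ tests give a maximum sum rate of $\log(1+N)+x\log(1+1/x)$, where $N$ is the received photon number and $x=\min\{N,g^{-1}(\tau)\}$. This last formula also holds for adaptive networks.

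---

The capacity of an optical channel exceeds the rates that homodyne and heterodyne detection can deliver [1], [2]. Coding theorems close the gap with a joint measurement of the whole codeword. They do not say which devices make up that measurement, or how often the devices must be used.

We study these two questions for the channel

$$\hat c=\sqrt{\eta}\,\hat a+\sqrt{1-\eta}\,\hat b+\xi. \tag{1}$$

The modes $\hat a$ and $\hat b$ belong to two senders, $\hat c$ belongs to the receiver, and $\xi$ is circular complex Gaussian noise of variance $\nu\ge0$. The case $\nu=0$ is the pure-interference multiple access channel (MAC). If the photon budgets are $N_{S_A}$ and $N_{S_B}$, the received photon numbers are $N_1\equiv\eta N_{S_A}$ and $N_2\equiv(1-\eta)N_{S_B}$, which we assume positive. Yen and Shapiro [3] showed that the capacity region for coherent-state codes is

$$R_J\le g(N_J+\nu)-g(\nu),\qquad J=\{1\},\{2\},\{1,2\}, \tag{2}$$

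where $R_J\equiv\sum_{k\in J}R_k$, $N_J\equiv\sum_{k\in J}N_k$, and $g(x)\equiv(x+1)\log(x+1)-x\log x$.

Wilde, Guha, Tan, and Lloyd [4] observed that one can test for a coherent-state codeword by displacing it to the vacuum and making the non-destructive measurement $\{|0\rangle\langle0|^{\otimes n},\,I-|0\rangle\langle0|^{\otimes n}\}$. An implementation of this vacuum-or-not measurement was proposed in Ref. [5]. Wilde and Guha [6] applied one such test to each codeword pair and obtained (2) for $\nu=0$ over a range of parameters. They left open the design of receivers for thermal noise, for squeezed encodings, and for broadcast and interference channels, where the states to be distinguished are mixed. They also asked about decoding the senders one after the other.

The known general decoders do not supply such receivers. Sequential decoders for mixed states [7]–[9] test typical subspaces or their basis vectors, which under thermal noise are displaced number states. Simultaneous decoding is now well understood [10]–[12], but its recent application to the bosonic MAC [12] uses a square-root measurement. Receivers that first measure a tapped fraction of the light have been studied for single symbols [13]. We know of no earlier vacuum-or-not receiver for mixed codewords, and of no earlier determination of the number of tests required.

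This paper gives a receiver for mixed codewords and a matching lower bound on the exponent of its number of tests. For coherent-state codes, the receiver needs only beamsplitters, heterodyne detectors, displacements, and the vacuum-or-not measurement. The lower bound permits tests for arbitrary pure states of the block, preceded by a fixed passive network that heterodynes any part of the light. Within this model, the number of tests in Ref. [6] has the optimal exponent wherever a bound in (2) is saturated and $\nu=0$. Noise adds exactly $g(\nu)$ to that exponent. Inside the region, partial heterodyne detection can lower it substantially.

Section I specifies the model. Section II treats a general ensemble of mixed states. Section III states the trade-off for the channel (1), with the longer parts of the proof deferred to Appendix C. Section IV works out two special cases, and Section V lists what remains open.

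## I. Notation and Definitions

Logarithms are base two, and $(t)_+\equiv\max\{t,0\}$. We write $\mathcal{CN}(\mu,v)$ for the circular complex Gaussian law with mean $\mu$ and variance $v$. The thermal state $\theta_x$ is the average of coherent states over $\mathcal{CN}(0,x)$, and its eigenvalues are $x^k/(1+x)^{k+1}$ for $k\ge0$. Its entropy $g(x)$ is the largest possible at mean photon number $x$. This entropy exceeds the min-entropy of $\theta_x$ by the increasing function

$$\psi(x)\equiv g(x)-\log(1+x)=x\log(1+1/x).$$

A *test* is a projective measurement $\{\phi,I-\phi\}$, where $\phi=|\phi\rangle\langle\phi|$ is a pure state of the entire system. The first outcome is a *click*. A *$T$-test decoder* makes at most $T$ tests and no other measurement. It may apply unitaries between tests, act adaptively, and use private randomness.

A *sub-POVM* is a family $\Lambda_w\ge0$ with $\sum_w\Lambda_w\le I$. Its *weight* is $\sum_w\operatorname{Tr}\Lambda_w$. Its *error* on an ensemble $\{p_w,\rho_w\}$ is $1-\sum_wp_w\operatorname{Tr}\{\Lambda_w\rho_w\}$.

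A coherent-state code of length $n$ consists of received amplitudes $\alpha(l),\beta(m)\in\mathbb C^n$. Their squared norms, averaged over the messages, are at most $nN_1$ and $nN_2$, respectively. The pair $W=(L,M)$ is uniform on $\mathcal W=\mathcal L\times\mathcal M$. A *receiver* has two stages.

* The *front end* applies a passive $n$-mode interferometer and sends mode $i$ through a beamsplitter of transmissivity $\kappa_i\in[0,1]$, with vacuum at the other input. It heterodynes the reflected light, obtaining $Y\in\mathbb C^n$. Its settings may depend on the code.
* A $T$-test decoder, which may depend on $Y$, acts on the $n$ transmitted modes $B$.

The receiver of Ref. [6] has $\kappa_i=1$ and $T=|\mathcal W|$. Ordinary heterodyne detection has $\kappa_i=0$.

A nonnegative triple $(R_1,R_2,\tau)$ is *achievable* if there are codes and receivers with vanishing average error probability, rates at least $R_k-o(1)$, and $T\le2^{n\tau+o(n)}$. The achievable set is closed, by a diagonal argument.

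## II. General scheme for an ensemble of mixed states

Let $\{p_w,\rho_w\}$ be a finite ensemble on a separable Hilbert space. Fix any decomposition of its states into pure states. That is, fix a random pair $(W,\phi)$ with $W\sim p$ and $\mathbb E[\phi\,|\,W=w]=\rho_w$.

The *sampling decoder* draws independent copies $(W_1,\phi_1),\dots,(W_T,\phi_T)$ of this pair and tests $\phi_1,\phi_2,\dots$ in turn. It outputs $W_t$ if the first click occurs at step $t$, and it fails if there is no click.

For mutually orthogonal pure states, this is rejection sampling from the posterior [14]. In general, every unsuccessful test disturbs the state, in the same way as a step of the randomized Kaczmarz iteration [15]. Randomly ordered measurements were used for other tasks in Ref. [16]. Part (b) below is an analogue of the Barnum–Knill bound for the square-root measurement [17] that also controls the number of tests.

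**Theorem 1.** *Let $\epsilon(r)$ be the infimum of the error over sub-POVMs of weight at most $r$.*

*(a) Every $T$-test decoder has error probability at least $\epsilon(T)-\max_wp_w$.*

*(b) For every $r\ge0$, the sampling decoder with $T$ tests has error probability at most*

$$4\epsilon(r)+r/T. \tag{3}$$

*(c) As $T\to\infty$, its error probability converges to at most four times the minimum over all measurements. For this decoder, the factor four is optimal.*

**Proof.**

**Lower Bound.** We may fix the private randomness and absorb the unitaries into the tests. Let $\phi_1,\phi_2,\dots$ be the tests made while no click has occurred, and put $Q_t\equiv I-\phi_t$. A first click at step $t$ has the effect

$$Q_1\cdots Q_{t-1}\,\phi_t\,Q_{t-1}\cdots Q_1,$$

whose trace is at most one. It leaves the state $\phi_t$ whatever the message, so later operations can only randomize the decision. The decisions that follow a click therefore form a sub-POVM of weight at most $T$. Without a click, the decoder outputs one fixed guess, which contributes at most $\max_wp_w$ to the success probability.

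**Error Analysis.** Consider the Hermitian Hilbert–Schmidt operators, with inner product $\langle X,X'\rangle\equiv\operatorname{Tr}\{XX'\}$, and define

$$\mathcal N(X)\equiv\mathbb E\big[(I-\phi)X(I-\phi)\big].$$

This map is an average of orthogonal projections of that space, so $0\le\mathcal N\le1$. Put $\sigma_w\equiv p_w\rho_w$ and $\rho\equiv\sum_w\sigma_w=\mathbb E\phi$. Since the draws are independent, the success probability is exactly

$$p_{\rm succ}=\sum_w\sum_{t=0}^{T-1}\langle\sigma_w,\mathcal N^t(\sigma_w)\rangle .$$

For $u\in[0,1]$,

$$\Big(1-u+\frac1T\Big)\sum_{t=0}^{T-1}u^t=1-u^T+\frac1T\sum_{t=0}^{T-1}u^t\ \ge\ 1 .$$

The spectral theorem then gives $\sum_{t<T}\mathcal N^t\ge\mathcal A^{-1}$, where $\mathcal A\equiv1-\mathcal N+1/T$ is positive and invertible.

Let $\{\Lambda_w\}$ have error $\epsilon$ and weight at most $r$. Expanding the squared norm of $\mathcal A^{-1/2}\sigma_w-\mathcal A^{1/2}\Lambda_w$ shows that

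$$p_{\rm succ}\ge\sum_w\langle\sigma_w,\mathcal A^{-1}\sigma_w\rangle\ge2(1-\epsilon)-\sum_w\langle\Lambda_w,\mathcal A\Lambda_w\rangle. \tag{4}$$

Because $\phi$ has rank one,

$$\langle\Lambda_w,\mathcal A\Lambda_w\rangle=2\operatorname{Tr}\{\rho\Lambda_w^2\}-\mathbb E\big[(\operatorname{Tr}\{\phi\Lambda_w\})^2\big]+\tfrac1T\operatorname{Tr}\{\Lambda_w^2\}.$$

Sum this over $w$. Since $\Lambda_w^2\le\Lambda_w$, the first terms total at most $2$ and the last terms at most $r/T$. For the middle terms, keep only $w=W$ and apply Jensen's inequality:

$$\sum_w\mathbb E\big[(\operatorname{Tr}\{\phi\Lambda_w\})^2\big]\ge\big(\mathbb E\operatorname{Tr}\{\phi\Lambda_W\}\big)^2=(1-\epsilon)^2.$$

Thus (4) gives $p_{\rm succ}\ge1-4\epsilon+\epsilon^2-r/T$, which proves (3).

**The Limit of Many Tests.** The error probability is nonincreasing in $T$. Compressing a POVM with finite-rank projectors that increase to $I$ shows that $\epsilon(r)$ tends to the minimum error as $r\to\infty$. Letting $T\to\infty$ and then $r\to\infty$ in (3) gives the factor four.

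For its optimality, take two equiprobable pure states with squared overlap $c\in(0,1)$. After either test fails, repeating it does nothing, and the other test clicks with probability $1-c$. An error requires the first draw to be the wrong state. The limiting error probability is therefore

$$\frac12\Big[c+(1-c)\sum_{j\ge0}c^{2j+1}(1-c)\Big]=\frac{c}{1+c}.$$

The minimum error is $(1-\sqrt{1-c})/2$, and the ratio tends to four as $c\to0$. ∎

**Corollary 2.** *Suppose that every $\rho_w$ is a mixture of Gaussian states, and let $\epsilon^*$ be the minimum error probability. For every $\delta>0$, finitely many Gaussian unitaries and vacuum-or-not measurements decode with error at most $4\epsilon^*+\delta$. If every $\rho_w$ is a mixture of coherent states, displacements are the only unitaries needed.*

**Proof.** By Williamson's theorem, a Gaussian state is a Gaussian unitary applied to a product of thermal states. It is therefore a mixture of pure states $U|0\rangle^{\otimes n}$ with $U$ Gaussian. To test for such a state, apply $U^\dagger$, measure vacuum-or-not, and apply $U$. For a coherent state, $U$ is a displacement. Now apply Theorem 1(c). ∎

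The corollary applies to the squeezed-state codes of Ref. [3]. It also applies to each receiver of a Gaussian broadcast or interference channel with Gaussian codewords, because unwanted messages can be included in the decomposition. Granted the ideal vacuum-or-not measurement, this answers the corresponding questions of Ref. [6].

## III. Explicit receiver and exact trade-off for the thermal-noise multiple access channel

A *profile* is a random triple $(\kappa,P_1,P_2)$ that takes finitely many values in $[0,1]\times[0,\infty)^2$ and satisfies $\mathbb EP_k\le N_k$. It describes how transmissivities and powers are distributed over the modes. For every $J\subseteq\{1,2\}$, including the empty set, define

$$V_J\equiv\nu+\sum_{k\in J}P_k,\qquad x_J\equiv\frac{\kappa V_J}{1+(1-\kappa)V_J},$$

$$I_J\equiv\mathbb E\log\frac{1+(1-\kappa)V_J}{1+(1-\kappa)\nu},\qquad G_J\equiv\mathbb E\,g(x_J).$$

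We abbreviate the nonempty subscripts to $1$, $2$, and $12$. The quantity $I_J$ is the information collected by the front end, and $G_\emptyset$ is the noise entropy that remains after it.

**Theorem 3.** *For the coherent-state codes and receivers of Section I, the achievable set is the closure of the set of nonnegative triples that satisfy, for some profile,*

$$R_J\le I_J+\min\{G_J,\tau\}-G_\emptyset,\qquad J=\{1\},\{2\},\{1,2\}. \tag{5}$$

*Tests for coherent states suffice to achieve the whole set.*

**Proof.** We describe the code and the receiver here. Appendix C contains the error analysis and the converse.

**Codebook Construction.** Fix a profile, a triple satisfying (5), and $\delta>0$. By continuity and closedness, it suffices to treat profiles with $\mathbb EP_k<N_k$.

We may also assume $\tau\ge G_\emptyset$. Otherwise (5) gives $R_J\le I_J$, and we replace $\kappa$ by zero. This does not decrease $I_J$ and makes every $G_J$ vanish, so (5) still holds.

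Assign values $(\kappa_i,P_{1,i},P_{2,i})$ of the profile to the modes, with frequencies that converge to their probabilities. Sender $k$ draws $\lceil2^{n(R_k-3\delta)}\rceil$ codewords. All symbols are independent, and the $i$th symbol has law $\mathcal{CN}(0,P_{k,i})$.

**Sequential Decoding.** Given the messages and the noise, the received state is coherent, with amplitude $\zeta=\alpha(l)+\beta(m)+\xi$. The receiver uses no interferometer, so its front end produces

$$Y_i=\sqrt{1-\kappa_i}\,\zeta_i+Z_i,\qquad B_i\text{ in the state }|\sqrt{\kappa_i}\,\zeta_i\rangle, \tag{6}$$

with independent $Z_i\sim\mathcal{CN}(0,1)$. After observing $Y=y$, it repeats the following steps at most $T=\lceil2^{n(\tau+2\delta)}\rceil$ times.

1. Draw $(l',m',\xi')$ from the posterior law of the messages and noise given $y$. Set $\zeta'=\alpha(l')+\beta(m')+\xi'$.
2. Displace each mode $B_i$ by $-\sqrt{\kappa_i}\,\zeta'_i$ and measure vacuum-or-not on $B$.
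3. If the outcome is vacuum, output $(l',m')$ and stop. Otherwise, undo the displacement.

This is the sampling decoder for the posterior ensemble on $B$, decomposed into coherent states. ∎

**Corollary 4.** *Every rate pair in the Yen–Shapiro region (2) is achievable without a front end at*

$$\tau=R_1+R_2+g(\nu). \tag{7}$$

*If the pair saturates at least one inequality in (2), then no coherent-state code and receiver of Section I achieve it with a smaller $\tau$.*

**Proof.** The first claim is (5) with $\kappa=1$ and $P_k=N_k$.

For the second, suppose that the inequality for $J$ is saturated. The identity $(1+(1-\kappa)V_J)(1+x_J)=1+V_J$ gives

$$I_J+G_J-G_\emptyset=\mathbb E\big[g(V_J)-g(\nu)-d\big], \tag{8}$$

where

$$d\equiv[\psi(V_J)-\psi(\nu)]-[\psi(x_J)-\psi(x_\emptyset)].$$

In the variable $s=\ln(1+1/x)$, the function $\psi$ is proportional to $s/(e^s-1)$, which is strictly convex and decreases to zero. Passing from $V_J$ to $x_J$, or from $\nu$ to $x_\emptyset$, adds $\ln(1/\kappa)$ to $s$. Hence $d\ge0$, and $d>0$ whenever $V_J>\nu$ and $\kappa<1$. This includes the cases $\nu=0$ and $\kappa=0$, with $s=\infty$.

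Take a sequence of profiles, with triples satisfying (5) that converge to $(R_1,R_2,\tau)$. By (8),

$$\liminf\mathbb E[g(V_J)-d]\ge g(N_J+\nu).$$

The function $g$ is increasing and strictly concave, and $\mathbb EV_J\le N_J+\nu$. Comparing $g$ with its tangent at $N_J+\nu$ shows that $V_J\to N_J+\nu$ in probability and that $\mathbb Ed\to0$. Since $d$ is continuous in $(V_J,\kappa)$ and $N_J>0$, it follows that $\kappa\to1$ in probability.

Bounded convergence now gives $G_\emptyset\to g(\nu)$. From $\ln(1+t)\le\sqrt t$ and the Cauchy–Schwarz inequality,

$$I_{12}\le(\log e)\sqrt{\mathbb E[1-\kappa]\;\mathbb EV_{12}}\ \to\ 0 .$$

The sum-rate inequality in (5) therefore yields $R_1+R_2\le\tau-g(\nu)$. ∎

One might hope that successive decoding would replace the $|\mathcal L||\mathcal M|$ tests of Ref. [6] by about $|\mathcal L|+|\mathcal M|$. Within our model, Corollary 4 excludes this at every boundary point where both rates are positive, including the two corner points.

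## IV. Examples

### A. The pure-interference channel

When $\nu=0$, the best sum rate has a closed form, and the converse extends to a larger class of receivers. An *adaptive front end* works in finitely many rounds. In each round it appends vacuum modes, applies displacements and a passive interferometer chosen from the earlier outcomes, and heterodynes some of the modes. The tests follow the last round.

**Theorem 5.** *Let $\nu=0$ and $N\equiv N_1+N_2$. For coherent-state codes, with either a fixed or an adaptive front end, the largest sum rate achievable at exponent $\tau$ is*

$$\log(1+N)+x\log(1+1/x),\qquad x=\min\{N,g^{-1}(\tau)\}. \tag{9}$$

*Moreover, at every length $n$, the record of any such receiver with at most $T$ tests satisfies*

$$\tfrac1nI(W;\text{record})\le\log(1+N)+\psi(x_T),\qquad x_T\equiv g^{-1}\big(\tfrac1n\log(T+1)\big). \tag{10}$$

**Proof.**

**Achievability.** Take $P_k=N_k$ and $\kappa=x(1+N)/[N(1+x)]$. Then $x_{12}=x$, $G_\emptyset=0$, and $G_J\le g(x)\le\tau$. The constraints (5) become $R_J\le f(N_J)$, where

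$$f(v)\equiv\log(1+(1-\kappa)v)+g\Big(\frac{\kappa v}{1+(1-\kappa)v}\Big).$$

This function is concave and vanishes at zero, so $f(N_1)+f(N_2)\ge f(N)$. The sum rate $f(N)$ is therefore attained, and it equals (9).

**Converse.** Fix the private randomness and write $\gamma=\alpha(L)+\beta(M)$. Given the front-end record $Y=y$, the surviving modes are in a coherent state whose amplitude is a known affine function of $\gamma$. Up to a displacement, a passive unitary, and vacuum modes, there are thus exactly $n$ surviving modes. Write the entropy of their average state, given $y$, as $ng(x_y)$.

Let $Y'$ be the outcome that we would obtain by heterodyning these modes instead of testing them. De Palma's inequality (Lemma 9) gives

$$I(W;Y'|Y=y)=h(Y'|Y=y)-n\log(\pi e)\ge n\log(1+x_y).$$

Let $F$ be the time of the first click, with a separate value for no click. Nothing after the first click carries further information. Since $F$ has at most $T+1$ values and obeys the Holevo bound,

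$$I(W;F|Y=y)\le n\,g(\min\{x_y,x_T\})\le n\log(1+x_y)+n\psi(x_T).$$

Combining these two inequalities and averaging over $y$ gives

$$I(W;YF)\le I(W;YY')+n\psi(x_T). \tag{11}$$

It remains to show that the all-heterodyne record $(Y,Y')$ gains nothing from adaptivity (cf. Ref. [2]). After known offsets are removed, its entries are $u_j=b_j^\dagger\gamma+z_j$. The $z_j$ are independent $\mathcal{CN}(0,1)$ variables, and each $b_j\in\mathbb C^n$ depends only on earlier entries. The network is passive and all of the signal is measured, so $\sum_jb_jb_j^\dagger=I$ for every record.

The likelihood ratio of $\gamma$ against $0$ is therefore

$$\exp\big(2\operatorname{Re}\gamma^\dagger v-\|\gamma\|^2\big),\qquad v\equiv\textstyle\sum_jb_ju_j,$$

so $v$ is a sufficient statistic. Under input $0$, this ratio has mean one for every $\gamma$. That identifies the moment generating function of $v$ as that of $\mathcal{CN}(0,I)$. Under input $\gamma$, the statistic then has law $\mathcal{CN}(\gamma,I)$.

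The messages are independent, so the total variance of $\gamma$ is at most $nN$. Hence $I(W;YY')\le n\log(1+N)$, and (11) gives (10). The Holevo bound also limits the left side of (10) to $g(N)$. Fano's inequality now gives (9). ∎

The first term of (9) is the min-entropy of the average output state. The tests recover the gap $\psi(N)$ between this and the von Neumann entropy, and (9) says how much of the gap each exponent buys. For the parameters $\eta=1/2$, $N_{S_A}=10$, and $N_{S_B}=8$ used in Refs. [3] and [6], we have $N=9$ and the following values.

| Transmissivity $\kappa$ | Test exponent $\tau$ | Maximum sum rate |
|---|---|---|
| 0 | 0 | 3.322 |
| 0.101 | 0.483 | 3.668 |
| 5/9 | 2 | 4.322 |
| 5/6 | 3.245 | 4.567 |
| 1 | 4.690 | 4.690 |

A gain of one full bit over heterodyne detection thus costs about $4^n$ tests. Testing every codeword pair at the same sum rate would take $20^n$.

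### B. Arbitrary encodings without a front end

If the receiver only makes tests, nonclassical codewords cannot lower the exponent (7).

**Proposition 6.** *Let the senders use arbitrary input states on the channel (1). For every $\lambda>0$, a $T$-test decoder on the $n$ output modes succeeds with probability at most*

$$\frac{1+\lambda T}{|\mathcal W|}+\operatorname{Tr}\{(\theta_\nu^{\otimes n}-\lambda)_+\}. \tag{12}$$

**Proof.** Each $\rho_w$ is an output of the $n$-mode additive-noise channel $\Phi$. Theorem 1 of Ref. [19] states that $\operatorname{Tr}f(\Phi(\rho))\ge\operatorname{Tr}f(\theta_\nu^{\otimes n})$ for every state $\rho$ and every concave $f$ on $[0,1]$ with $f(0)=0$. Taking $f(t)=\min\{t,\lambda\}$ gives

$$\operatorname{Tr}\{(\rho_w-\lambda)_+\}\le\operatorname{Tr}\{(\theta_\nu^{\otimes n}-\lambda)_+\}.$$

Every sub-POVM satisfies $\operatorname{Tr}\{\Lambda_w\rho_w\}\le\lambda\operatorname{Tr}\Lambda_w+\operatorname{Tr}\{(\rho_w-\lambda)_+\}$. Average over $w$ and apply Theorem 1(a). ∎

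Choose $\lambda=2^{-n[g(\nu)-\delta]}$ and use (13) below. At a positive sum rate, the success probability then tends to zero whenever $\tau<R_1+R_2+g(\nu)$.

Choosing instead $\lambda=(1+\nu)^{-n}$ shows that one test per codeword pair succeeds with probability at most $1/|\mathcal W|+(1+\nu)^{-n}$. The unmodified receiver of Ref. [6] therefore supports no positive rate at any noise level $\nu>0$.

## V. Conclusion

An ideal vacuum-or-not measurement and Gaussian unitaries suffice to decode mixtures of Gaussian states within a factor four of the minimum error, in the limit of many tests. For coherent-state codes on the two-sender channel with a fixed heterodyne front end, Theorem 3 gives the least exponent of the number of tests at every rate pair. The proof shows that, to first order in the exponent, this number is a product of two factors. One is the number of message pairs that remain plausible after heterodyning. The other is the typical dimension of the remaining noise.

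Our lower bounds concern tests on the whole block, as in Refs. [4] and [6]. They do not cover tests on subsets of the modes, homodyne or photon-counting front ends, or other measurements interleaved with the tests. We also do not count the classical cost of sampling from the posterior, and we do not address the conjecture of Ref. [6] about its particular fixed-order decoder.

Adaptive front ends do not raise the sum rate when $\nu=0$. Whether they enlarge the rest of the region, or help in the presence of noise, remains open.

## Appendix A: Typical subspaces after the front end

A state of $YB$ is an operator-valued function of $y$. Products and inequalities of such functions are taken pointwise, and $\operatorname{tr}X\equiv\int\operatorname{Tr}X(y)\,dy$.

Fix the codewords of the senders outside $J$, and average over Gaussian codewords for those in $J$. Then $\zeta_i$ is Gaussian with variance $V_{J,i}$. By (6), $Y_i$ is Gaussian with variance $1+(1-\kappa_i)V_{J,i}$. Given $Y_i$, the amplitude $\sqrt{\kappa_i}\,\zeta_i$ is Gaussian with variance $x_{J,i}$. The state of $YB$ is therefore

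$$\omega_J(y)=q_J(y)\,\rho_J(y),$$

where $q_J$ is a product Gaussian density and $\rho_J(y)$ is a displaced copy of $\bigotimes_i\theta_{x_{J,i}}$. For $J=\emptyset$, this describes the output for any fixed pair of codewords.

Draw an eigenvalue of $\theta_x$ with probability equal to its value. Its negative logarithm has mean $g(x)$ and variance

$$x(1+x)\log^2(1+1/x)\le\log^2e<3.$$

Let $\Gamma_J(y)$ project onto the eigenvalues of $\rho_J(y)$ in $[2^{-n(G_J+\delta)},2^{-n(G_J-\delta)}]$. If $G_J$ is computed from the empirical profile of the $n$ modes, Chebyshev's inequality and the normalization of $\rho_J(y)$ give

$$\operatorname{Tr}\{\Gamma_J\rho_J\}\ge1-\frac{3}{n\delta^2},\qquad\operatorname{Tr}\Gamma_J\le2^{n(G_J+\delta)}. \tag{13}$$

If the empirical profiles converge and $G_J$ is computed from their limit, the first bound holds with $1-o(1)$ on the right.

Similarly, under $q_J$, the variable $-\log q_J(Y)$ is a sum of $n$ independent terms of variance $\log^2e$. Put

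$$H_J\equiv\mathbb E\log\big[\pi e(1+(1-\kappa)V_J)\big]+G_J,$$

so that $H_J-H_\emptyset=I_J+G_J-G_\emptyset$. Let $\Pi_J(y)$ project onto the eigenvalues of $\omega_J(y)$ in $[2^{-n(H_J+\delta)},2^{-n(H_J-\delta)}]$. It has finite rank, commutes with $\omega_J(y)$, and satisfies

$$\operatorname{tr}\{\Pi_J\omega_J\}\to1,\qquad\Pi_J\le2^{n(H_J+\delta)}\omega_J,\qquad\Pi_J\omega_J\Pi_J\le2^{-n(H_J-\delta)}I. \tag{14}$$

## Appendix B: Useful lemmas

**Lemma 7** (Gentle operator lemma; see [20]). *For a state $\rho$ and a projector $\Pi$, $\|\rho-\Pi\rho\Pi\|_1\le\sqrt{8(1-\operatorname{Tr}\{\Pi\rho\})}$.*

By concavity of the square root, the lemma also holds on average over $y$ and over the codebooks.

**Lemma 8** (Hayashi–Nagaoka [21]). *If $0\le A\le I$ and $A'\ge0$ have finite rank, then*

$$I-(A+A')^{-1/2}A(A+A')^{-1/2}\le2(I-A)+4A',$$

*with the inverse taken on the support.*

**Lemma 9** (De Palma [18, Theorem 7]). *Heterodyning an $n$-mode state of von Neumann entropy $ng(x)$ gives an outcome of differential entropy at least $n\log[\pi e(1+x)]$.*

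**Lemma 10.** *Let $0\le\Lambda\le I$, and let $\Gamma$ be a finite-rank projector that commutes with a state $\rho$. There is an operator $0\le\Lambda'\le\Lambda$ with*

$$\operatorname{Tr}\Lambda'\le\operatorname{Tr}\Gamma,\qquad\operatorname{Tr}\{\Lambda'\rho\}\ge\operatorname{Tr}\{\Lambda\rho\}-\operatorname{Tr}\{(I-\Gamma)\rho\}.$$

**Proof.** Let $\Gamma'$ project onto the range of $\sqrt\Lambda\,\Gamma$, and set $\Lambda'=\sqrt\Lambda\,\Gamma'\sqrt\Lambda$. Then $\Lambda'\le\Lambda$, its rank is at most that of $\Gamma$, and $\Gamma\Lambda'\Gamma=\Gamma\Lambda\Gamma$. Since $\rho\ge\Gamma\rho\Gamma$,

$$\operatorname{Tr}\{\Lambda'\rho\}\ge\operatorname{Tr}\{\Lambda\Gamma\rho\Gamma\}\ge\operatorname{Tr}\{\Lambda\rho\}-\operatorname{Tr}\{(I-\Gamma)\rho\}.\qquad∎$$

## Appendix C: Proof of Theorem 3

**Error Analysis.** By Theorem 1(b), it suffices to find a sub-POVM for each $y$ whose error and weight are small on average. The receiver never implements this sub-POVM. We construct it in three steps.

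Expectations below include the random codebooks. For a given pair $w$, at most $2^{n(R_J-3\delta)}$ pairs $w'$ differ from it in exactly the coordinates $J$.

*Step 1: a measurement with small error.* We adapt the two-sender argument of Ref. [10]. For $w=(l,m)$, the projector $\Pi_\emptyset$ depends on both codewords, $\Pi_2$ only on $\alpha(l)$, $\Pi_1$ only on $\beta(m)$, and $\Pi_{12}$ on neither. Define

$$A_w\equiv\Pi_{12}\Pi_2\Pi_\emptyset\Pi_2\Pi_{12},\qquad\Lambda_w\equiv\Big(\sum_{w'}A_{w'}\Big)^{-1/2}A_w\Big(\sum_{w'}A_{w'}\Big)^{-1/2}.$$

Suppose that $w$ is sent, and put $\tilde\omega\equiv\Pi_1\omega_\emptyset\Pi_1$. Averaging $\omega_\emptyset$ over the codewords in $J$ gives $\omega_J$, so (14) implies $\mathbb E\operatorname{tr}\{\Pi_J\omega_\emptyset\}\to1$ for all four sets $J$. Lemma 7 and the triangle inequality then show two things. Replacing $\omega_\emptyset$ by $\tilde\omega$ changes the expected error by $o(1)$, and $\mathbb E\operatorname{tr}\{(I-A_w)\tilde\omega\}\to0$.

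We claim that if $w'=(l',m')$ differs from $w$ exactly in $J$, then

$$\mathbb E\operatorname{tr}\{A_{w'}\tilde\omega\}\le2^{-n(H_J-H_\emptyset-2\delta)}. \tag{15}$$

Each case follows from (14).

* For $J=\{1\}$, the operator $A_{w'}$ is independent of $\alpha(l)$. Averaging $\tilde\omega$ over $\alpha(l)$ gives $\Pi_1\omega_1\Pi_1\le2^{-n(H_1-\delta)}I$. Also, $\operatorname{tr}A_{w'}\le2^{n(H_\emptyset+\delta)}$.
* For $J=\{2\}$, the operator $\tilde\omega$ is independent of $\beta(m')$. The average of $A_{w'}$ over $\beta(m')$ is at most $2^{n(H_\emptyset+\delta)}\Pi_{12}\Pi_2\omega_2\Pi_2\Pi_{12}$. Now use $\Pi_2\omega_2\Pi_2\le2^{-n(H_2-\delta)}I$ and $\operatorname{tr}\tilde\omega\le1$.
* For $J=\{1,2\}$, average over $\beta(m')$ in the same way, but use $\Pi_2\omega_2\Pi_2\le\omega_2$. Averaging next over $\alpha(l')$ bounds the mean of $A_{w'}$ by $2^{n(H_\emptyset+\delta)}\Pi_{12}\omega_{12}\Pi_{12}$, and (14) applies again.

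By (5), $R_J\le H_J-H_\emptyset$. Lemma 8 and (15) therefore bound the expected error of $\{\Lambda_w\}$ by $o(1)+12\cdot2^{-n\delta}$.

*Step 2: a short list.* Let $\mathcal S(y)$ be the set of pairs whose densities satisfy

$$q_\emptyset(y)\ge2^{n(I_J-\delta)}q_J(y)\quad\text{for every nonempty }J.$$

By the concentration of $-\log q_J(Y)$ noted in Appendix A, the transmitted pair belongs to $\mathcal S(Y)$ with probability tending to one.

Suppose that $w'$ differs from the transmitted pair exactly in $J$. Given the codewords of $w'$, the density of $Y$ is $q_J$, so $q_\emptyset(Y)/q_J(Y)$, evaluated for $w'$, has mean one. By Markov's inequality, $w'$ is listed with probability at most $2^{-n(I_J-\delta)}$. Since $R_J-I_J\le\tau-G_\emptyset$ and $\tau\ge G_\emptyset$,

$$\mathbb E|\mathcal S(Y)|\le1+\sum_{J\ne\emptyset}2^{n(R_J-I_J-2\delta)}\le4\cdot2^{n(\tau-G_\emptyset)}.$$

*Step 3: small weight.* Set $\Lambda'_w(y)=0$ for $w\notin\mathcal S(y)$. For $w\in\mathcal S(y)$, obtain $\Lambda'_w(y)$ from $\Lambda_w(y)$ by Lemma 10, using the state $\rho_\emptyset(y)$ and the projector $\Gamma_\emptyset(y)$ that belong to $w$. The result is a sub-POVM. By Steps 1 and 2 and (13), its expected error is $o(1)$ and its expected weight is at most $4\cdot2^{n(\tau+\delta)}$.

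Apply Theorem 1(b) to the posterior ensemble for each codebook and each $y$, and take the average. The receiver of Section III has expected error at most

$$o(1)+\frac{4\cdot2^{n(\tau+\delta)}}{T}\le o(1)+4\cdot2^{-n\delta}.$$

Since $\mathbb EP_k<N_k$, the random codebooks obey the photon constraints with probability tending to one. Some sequence of admissible codes therefore has vanishing error. Letting $\delta\to0$ proves achievability.

**Converse.** Take a sequence of codes and receivers that achieves $(R_1,R_2,\tau)$. Fix the private randomness so that the error does not increase. The interferometer can be absorbed into the codewords, because it preserves their norms and the law of the noise. Thus (6) holds.

Let $P_{k,i}$ be the variance of the $i$th symbol of Sender $k$. The empirical distribution of $(\kappa_i,P_{1,i},P_{2,i})$ is a profile, and we compute $I_J$ and $G_J$ from it. Write $W_J$ for the messages of the senders in $J$. The Holevo bound and Fano's inequality give $\log|\mathcal W|=O(n)$.

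*Information bounds.* Given $W_{J^c}$, the amplitude $\zeta_i$ has variance $V_{J,i}$. Subadditivity of differential entropy and the Gaussian maximum-entropy bound give

$$I(W_J;Y|W_{J^c})\le nI_J. \tag{16}$$

The best affine estimate of $\sqrt{\kappa_i}\,\zeta_i$ from $Y_i$ has mean squared error $x_{J,i}$. Displacing $B_i$ by the negative of this estimate preserves conditional entropy and leaves mean photon number $x_{J,i}$. Subadditivity and the concavity of $g$ therefore give $H(B|YW_{J^c})\le nG_J$. Appendix A gives $H(B|YW)=nG_\emptyset$.

Together with (16), these facts bound $I(W_J;YB|W_{J^c})$ by $n(I_J+G_J-G_\emptyset)$. Fano's inequality and the Holevo bound then yield

$$R_J\le I_J+G_J-G_\emptyset+o(1). \tag{17}$$

*Few tests imply a short list.* Fix $\delta>0$. By the proof of Theorem 1(a), the decoder for a given $y$ consists of a sub-POVM $\{\Lambda_w(y)\}$ of weight at most $T$ and one guess for the case of no click. Let $\mathcal S(y)$ contain that guess and every $w$ with

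$$\operatorname{Tr}\Lambda_w(y)\ge2^{n(G_\emptyset-2\delta)}.$$

The bound on the weight gives

$$|\mathcal S(y)|\le1+T\,2^{-n(G_\emptyset-2\delta)}.$$

If $w\notin\mathcal S(y)$, then (13) bounds the success probability given $(w,y)$ by

$$\operatorname{Tr}\{\Lambda_w(y)\rho_\emptyset(y)\}\le2^{-n(G_\emptyset-\delta)}\operatorname{Tr}\Lambda_w(y)+\frac3{n\delta^2}\le2^{-n\delta}+\frac3{n\delta^2}.$$

The overall error vanishes, so $\Pr\{W\notin\mathcal S(Y)\}\to0$. Fano's inequality for lists now gives

$$H(W|Y)\le n(\tau-G_\emptyset)_++2n\delta+o(n).$$

Independence of the messages implies $H(W_J)\le I(W_J;Y|W_{J^c})+H(W|Y)$. Using (16), we obtain

$$R_J\le I_J+(\tau-G_\emptyset)_++2\delta+o(1). \tag{18}$$

*Combining the bounds.* For large $n$, (17) and (18) show that the rates $R_k'\equiv(R_k-3\delta)_+$ satisfy

$$R'_J\le I_J+\min\{G_J-G_\emptyset,\ (\tau-G_\emptyset)_+\}$$

for every nonempty $J$. If $\tau\ge G_\emptyset$, this is (5). If $\tau<G_\emptyset$, it says that $R'_J\le I_J$, so (5) holds for the profile with $\kappa$ replaced by zero. Since $\delta$ is arbitrary, $(R_1,R_2,\tau)$ lies in the stated closure. ∎
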